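# Averaging over Random Starts in Local Linear Approximation for the Graphical Horseshoe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior modes under the graphical horseshoe prior can be computed by local linear approximation (LLA), and the recommended estimate is the mean of $B$ runs from random starts. We ask what this mean estimates. With $n$ samples, $q$ variables and starting off-diagonal entries of size $\delta$, the answer is governed by $\lambda=1/(n\delta)$. On graphs of polynomial growth, and for $\sqrt{\log n/n}\lesssim\lambda\le n^{-\gamma}$, its squared $\ell_2$ risk has exact order $q(\lambda/B+\lambda^2)$. The second term is a bias that no number of starts removes. For positive definite starts with unit diagonal and fixed $B$, the mean is inconsistent once $q\gg n^{2/3}$. By contrast, the entrywise median of $2k-1$ runs has risk $O(q\lambda^k+q/n)$, and the first term is sharp. Thus the median of three runs has the same order of risk as the mean of infinitely many. The results allow $q\gg n$ and require neither incoherence nor a spectral constraint on the estimator.

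## I. Introduction

Sparse precision matrices describe conditional independence in Gaussian graphical models. Shrinkage priors such as the graphical horseshoe (GHS) [1] are widely used to estimate them. The resulting posteriors are multimodal, so the output of a mode-finding algorithm depends on where it starts.

Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^q$. Put $\Omega_0=\Sigma_0^{-1}$ and $S=n^{-1}\sum_iY_iY_i^T$, and let $\|\cdot\|_2$ be the Frobenius norm. Sagar, Datta, Banerjee and Bhadra [2] compute GHS modes by the LLA of Zou and Li [3]. For the mode they give the squared-error rate $\epsilon_n^2=(q+s)\log q/n$, where $s$ counts the nonzero off-diagonal entries of $\Omega_0$. The estimate in their experiments, however, is the mean of 50 runs from random starts. Their theory does not cover this mean, and to our knowledge it has not been analysed.

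We determine its risk. Theorem 2 gives lower bounds, and Corollary 3 shows that its error can diverge while $\epsilon_n\to0$. Theorem 4 gives matching upper bounds. It also shows that the median of a bounded number of the same runs attains the parametric rate $q/n$, which is smaller than $\epsilon_n^2$ by a factor $\log q$. Corollary 5 gives the exact number of runs needed.

## II. Background and Motivation

Let $\mathrm{pen}$ be the negative log density of the horseshoe with global scale $\tau$. Put $h=(2/n)\,\mathrm{pen}'$, with $h(0)=\infty$. The LLA recursion of [2] is

$$
\Omega^{(t+1)}=\operatorname*{argmin}_{\Omega\succ0}\Big\{\operatorname{tr}(S\Omega)-\log\det\Omega+\sum_{i\ne j}h(|\omega^{(t)}_{ij}|)\,|\omega_{ij}|\Big\}. \tag{1}
$$

We use only the following bounds, verified in Section S.I:

$$
\frac1{n\max(x,\tau)}\le h(x)\le\frac4{nx},\qquad x>0. \tag{2}
$$

A *random start* is $\Omega^{(0)}=I+\delta U$. Here $U$ is symmetric with zero diagonal, and its entries above the diagonal are uniform on $[-1,1]$, independent of each other and of the data. Define

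$$\lambda=1/(n\delta).$$

The threshold for the start to be positive definite with high probability is $\delta\sqrt q=\sqrt3/2$ [4]. Positive definite starts therefore have $\lambda\gtrsim\sqrt q/n$. Given $B$ runs from independent starts, write $\bar\Omega_B$ for their mean. For odd $B$, write $\Omega^{\rm med}_B$ for their entrywise median.

A zero in (1) is permanent, a defect long recognised in local quadratic approximation [3], [5]. A true edge is deleted in the first step whenever its starting value is below a small multiple of $1/n$. This has probability of order $\lambda$, and the question is how far averaging repairs the loss.

Existing theory does not answer this question.

- Fan, Xue and Zou [6] analyse LLA from an accurate initial estimate.
- Loh and Wainwright [7] control all stationary points, but for penalties of finite slope and under a spectral side constraint.
- The standard bounds for an $\ell_1$-penalised step require $\epsilon_n\to0$ [8] or an incoherence condition [9].
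- Random starts are also used for the horseshoe-like prior in [10], whose theory likewise concerns the posterior and its mode.

**Remark 1.** We study (1) with each convex problem solved exactly, which is the recursion identified with EM in [2], [3]. Algorithm 1 of [2] makes a single coordinate sweep per reweighting, and we make no claim for that variant. The law of the starts is not specified in [2], so the one above is our choice. Of the common law of the entries, the proofs use only $|U_{ij}|\le1$ and $P(|U_{ij}|\le x)\asymp x$ on $(0,1]$.

## III. Bias of the Averaged Estimate

Fix $M\ge1$ and $\gamma\in(0,1/2)$. Throughout, $n\to\infty$, $n^\gamma\le q\le n^{1/\gamma}$ and $n\tau\to0$. We assume:

**(A1)** The eigenvalues of $\Omega_0$ lie in $[1/M,M]$. Its nonzero entries have modulus at least $1/M$, and its graph has no isolated node.

Degrees are then at most $M^4$, so $s\asymp q$. Put $\eta=C_0\sqrt{\log n/n}$. For a suitable $C_0=C_0(M,\gamma)$, the event

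$$\mathcal A=\Big\{\max_{i,j}|S_{ij}-\Sigma_{0,ij}|\le\eta\Big\}$$

has probability tending to one [9, Lemma 1]. Averaging over both data and starts, define

$$\operatorname{Risk}(\hat\Omega)=\mathbb E\big[\|\hat\Omega-\Omega_0\|_2^2\,\mathbf 1_{\mathcal A}\big].$$

The same stopping rule is applied separately to each run.

**Theorem 2.** *Assume (A1) and put $\bar\lambda=\min(\lambda,1)$. Let each run be stopped after any positive number of steps, or at its limit. There are positive constants, depending only on $M,\gamma$ and their subscripts, such that for large $n$:*

*(a) For every $B$, $\operatorname{Risk}(\bar\Omega_B)\ge c\,q(\bar\lambda/B+\bar\lambda^2)-C/n$.*

*(b) $\operatorname{Risk}(\Omega^{\rm med}_{2k-1})\ge c_k\,q\bar\lambda^k$.*

*(c) If $B$ is fixed and $q\bar\lambda\to\infty$, then $\|\bar\Omega_B-\Omega_0\|_2^2\ge c_B\,q\bar\lambda$ with probability tending to one.*

*(d) If $\lambda>4M$, then on $\mathcal A$ every run returns the empty graph.*

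**Corollary 3.** *Assume (A1), $\delta\le q^{-1/2}$ and $q/n^{2/3}\to\infty$. For fixed $B$, $\|\bar\Omega_B-\Omega_0\|_2\to\infty$ in probability.*

All proofs are in the Supplementary Material. For $n^{2/3}\ll q\ll n/\log n$, the error of the mean therefore diverges although $\epsilon_n\to0$.

Tuning $\tau$ does not remove the problem. For any $\tau\le n^{O(1)}$ that depends only on the data, parts (a)–(c) hold with $\lambda$ replaced by $\lambda/\log n$.

The term $q\lambda^2$ has a simple source. Every run satisfies $\operatorname{diag}(\hat\Omega^{-1})=\operatorname{diag}(S)$. Since matrix inversion is convex, the errors of all runs push the linear functional $\operatorname{tr}(\Sigma_0^2\hat\Omega)$ upwards, so they cannot cancel in the mean.

## IV. Exact Risk of the Mean and the Median

The upper bounds use one more assumption:

**(A2)** In the graph of $\Omega_0$, every ball of radius $r$ has at most $(1+r)^M$ nodes.

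This covers banded matrices, lattices, and the hub model of [2], which has bounded components.

**Theorem 4.** *Assume (A1), (A2) and $4\eta\le\lambda\le n^{-\gamma}$. Fix $T\ge2$, and let each run be stopped after between $2$ and $T$ steps. For large $n$:*

*(a) Uniformly in $B$,*
$$\operatorname{Risk}(\bar\Omega_B)\asymp q\,(\lambda/B+\lambda^2).$$

*(b) For fixed $k$,*
$$q\lambda^k\lesssim\operatorname{Risk}(\Omega^{\rm med}_{2k-1})\lesssim q\,(\lambda^k+1/n).$$

*(c) If instead $|U_{ij}|=1$ for all $i\ne j$, a single run has risk $O(q/n)$.*

*The constant in (c) does not depend on $T$. If the components of the graph have bounded size, neither do those in (a) and (b). In these cases the bounds also hold for limits of runs.*

**Corollary 5.** *Assume (A1), (A2) and the stopping condition of Theorem 4. Let $q\asymp n^\beta$ with $1<\beta<2$, and let $\delta=1/(2\sqrt q)$. Then*

$$\operatorname{Risk}(\bar\Omega_B)\asymp\frac{q^{3/2}}{nB}+\frac{q^2}{n^2},$$

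*which exceeds $\epsilon_n^2$ by a power of $n$ for every $B$. The median of $2k-1$ runs has risk $O(q/n)$ if and only if $\beta\le2-2/k$.*

For example, the median of 49 runs attains the parametric rate up to $q\asymp n^{1.92}$. By Theorem 2(d), these starts give only empty graphs once $q$ exceeds a multiple of $n^2$. For $q\le n$ one can take $\lambda=4\eta$, and the median of five runs attains $q/n$. The median can be projected onto the positive semidefinite cone without increasing its error.

The difficulty in Theorem 4 is that a run may contain many errors of constant size. Its total error is then large, so local strong convexity around $\Omega_0$ is unavailable. The main tool, Lemma 6, instead bounds the error in each row by the weights and noise near that row.

## V. Relation to Published Numerical Results

For the hub model, the tables of [2] give the following values for the estimate labelled LLA (l).

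| $(n,q)$ | (F norm)$^2/q$ | $\log q/n$ | $\sqrt q/n$ |
|---|---|---|---|
| $(120,100)$ | 0.050 | 0.038 | 0.083 |
| $(120,200)$ | 0.055 | 0.044 | 0.118 |
| $(300,850)$ | 0.059 | 0.022 | 0.097 |

In the last row $\log q/n$ halves, but the error per node does not fall, and $\sqrt q/n$ changes little. This is compatible with our results. In view of Remark 1, it is not a test of them.

## VI. Concluding Remarks

Under a penalty with infinite slope at zero, the scale of the start acts as a regularisation parameter, and randomness in its magnitudes deletes true edges. Averaging reduces the resulting variance but leaves a bias. Taking medians, or using a start with equal off-diagonal magnitudes, recovers the parametric rate.

Three cases remain open: the one-sweep algorithm, matching upper bounds for $\lambda\ll\eta$, and constants independent of $T$ in Theorem 4(a),(b) when the components are unbounded.

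---

# Supplementary Material

We borrow three devices: exponential conjugation [13], the primal–dual witness [9], and amplification by medians [14].

Throughout, $n$ is large, and statements about iterates are made on $\mathcal A$. In particular $1/(2M)\le S_{ii}\le2M$. We write $N=S-\Sigma_0$, $\|\cdot\|$ for the spectral norm, and "polylog" for a fixed power of $\log n$. An *edge*, written $i\sim j$, is an edge of the graph of $\Omega_0$. Other off-diagonal pairs are *null*.

## S.I. Preliminaries

**The horseshoe bounds.** The density is proportional to $f(z)=\int_0^\infty e^{-u}(z+u)^{-1}du$, where $z=x^2/(2\tau^2)$ [11]. Hence

$$x\,\mathrm{pen}'(x)=-2zf'(z)/f(z)\le2.$$

Jensen's inequality gives $-f'\ge f^2$ and $f\ge1/(1+z)$. So $x\,\mathrm{pen}'(x)\ge2z/(1+z)\ge2/3$ for $x\ge\tau$. The density is a Laplace mixture [12, Proposition 1], hence log-convex on $(0,\infty)$, so $h$ is nonincreasing. This proves (2).

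For $z\le1/2$ we also have $-zf'(z)\ge e^{-1/2}/4$ and $f(z)\le\log(1+1/z)$. Consequently, for a small $c>0$,

$$h(x)>4M\quad\text{whenever }\tau\le n^{O(1)}\text{ and }x\le c/(n\log n).\tag{S1}$$

**One convex step.** Consider the problem in (1) with arbitrary symmetric weights $\lambda_{ij}\in(0,\infty]$. For small $\varepsilon>0$, its objective is at least $\operatorname{tr}(S_\varepsilon\Omega)-\log\det\Omega$, where $S_\varepsilon=(1-\varepsilon)S+\varepsilon\operatorname{diag}S\succ0$. It therefore has a unique minimiser $\hat\Omega$. With $\hat\Sigma=\hat\Omega^{-1}$ and $Z=\hat\Sigma-S$, the minimiser is characterised by

$$Z_{ii}=0,\qquad|Z_{ij}|\le\lambda_{ij},\qquad Z_{ij}=\lambda_{ij}\operatorname{sign}\hat\omega_{ij}\ \text{ if }\hat\omega_{ij}\ne0.\tag{S2}$$

Both $\hat\Sigma$ and $S$ have diagonal at most $2M$, so $|Z_{ij}|\le4M$. Thus **a weight above $4M$ forces a zero**.

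Put

$$\Delta=\hat\Omega-\Omega_0,\qquad R=\Delta\hat\Sigma\Delta=\hat\Omega-2\Omega_0+\Omega_0\hat\Sigma\Omega_0\succeq0,\qquad r_i=R_{ii}.$$

Cauchy–Schwarz and $\hat\Omega\preceq2\Omega_0+R$ give

$$(u^T\Delta v)^2\le(u^TRu)(v^T\hat\Omega v),\qquad\Delta_{ij}^2\le r_i(2M+r_j).\tag{S3}$$

Also $\Sigma_0R\Sigma_0=\Sigma_0\Delta\Sigma_0+\hat\Sigma-\Sigma_0$. Taking traces and using $Z_{ii}=0$,

$$\operatorname{tr}(\Sigma_0^2\Delta)\ge M^{-2}\operatorname{tr}R-\operatorname{tr}N.\tag{S4}$$

## S.II. Proof of Theorem 2 and Corollary 3

Condition on the data, so that the runs are i.i.d. By (2) and $n\tau\to0$, a pair with $|U_{ij}|<\lambda/(4M)$ has first weight above $4M$. It is therefore zero in all iterates. This proves (d).

Put $\pi=\bar\lambda/(4M)$, and call an edge *lost* if $|U_{ij}|<\pi$. There are at least $q/2$ edges, and each is lost independently with probability $\pi$.

By (S3), an edge with $|\Delta_{ij}|\ge x>0$ has $\max(r_i,r_j)\ge c(x)>0$. Since degrees are bounded,

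$$\operatorname{tr}R\ge c(x)\,\#\{\text{edges with }|\Delta_{ij}|\ge x\}.\tag{S5}$$

Let $\bar\Delta=\bar\Omega_B-\Omega_0$, and index the runs by $b$. Averaging (S4) over the runs and using $\|\Sigma_0^2\|_2\le M^2\sqrt q$ gives

$$M^2\sqrt q\,\|\bar\Delta\|_2\ge\frac1{M^2B}\sum_b\operatorname{tr}R^{(b)}-|\operatorname{tr}N|.\tag{S6}$$

These facts pass to limits of runs, because the inverses of the iterates are bounded.

**(a)** Fix an edge with true value $\omega$. Let $\mu$ be the conditional mean of its estimate in one run; if the second moment is infinite there is nothing to prove. The variance is at least $\pi\mu^2$. So the mean of $B$ runs has mean squared error at least

$$(\mu-\omega)^2+\pi\mu^2/B\ge\pi\omega^2/(2B).$$

Summing over edges gives $\operatorname{Risk}(\bar\Omega_B)\ge cq\bar\lambda/B$.

Next, (S5) with $x=1/M$ gives $\mathbb E[\operatorname{tr}R\mid S]\ge cq\pi$. By (S6) and Jensen's inequality,

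$$\mathbb E\big[\|\bar\Delta\|_2^2\mid S\big]\ge\frac{(cq\pi-|\operatorname{tr}N|)_+^2}{M^4q}\ge c'q\pi^2-\frac{(\operatorname{tr}N)^2}{M^4q}.$$

Since $\mathbb E(\operatorname{tr}N)^2\le2M^2q/n$, we get $\operatorname{Risk}(\bar\Omega_B)\ge cq\bar\lambda^2-C/n$. Averaging the two bounds proves (a).

**(b)** An edge lost in each of the first $k$ runs has median zero. This event has probability $\pi^k$.

**(c)** Condition also on runs $2,\dots,B$, and put $\Xi=\sum_{b\ge2}\Delta^{(b)}$.

Suppose first that at least $q/4$ edges satisfy $|\Xi_{ij}-\omega_{0,ij}|\ge1/(2M)$. With probability tending to one, at least $q\pi/8$ of them are lost in run 1. Each of these has $|\bar\Delta_{ij}|\ge1/(2MB)$, which gives the claim.

Otherwise at least $q/4$ edges satisfy $|\Xi_{ij}|\ge1/(2M)$. Each of these has error at least $1/(2MB)$ in some run, so $\sum_b\operatorname{tr}R^{(b)}\ge c_Bq$ by (S5). Since $|\operatorname{tr}N|\le q\eta=o(q)$, (S6) gives $\|\bar\Delta\|_2^2\ge c_Bq$.

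For general $\tau\le n^{O(1)}$, the same proof of (a)–(c) applies with $\pi\asymp\min(1,\lambda/\log n)$, by (S1). Corollary 3 follows from (c), since $q\bar\lambda\ge\min(q,q^{3/2}/n)$. ∎

## S.III. Local Error Bounds

Let $d$ be the graph distance, with $d=q$ between different components. This metric still satisfies (A2). Hence $\sum_ie^{-\alpha d(o,i)}\le C_\alpha$ for each $\alpha>0$, with uniformly small tails.

Let $F=\operatorname{diag}(e^{-\alpha\phi_i})$, where $\phi$ changes by at most one across each edge. For $\alpha\le1$, bounding row and column sums gives

$$\|F\Omega_0F^{-1}-\Omega_0\|\le C\alpha.\tag{S7}$$

For small $\alpha$, inversion gives $\|F\Sigma_0F^{-1}-\Sigma_0\|\le C\alpha$. Fix $\alpha$ so that this last bound is at most $1/(2M)$.

**Lemma 6.** *For arbitrary weights, put*

$$\nu_i=|N_{ii}|+\sum_{j\sim i}|N_{ij}|+\sum_{j:\,ij\text{ null}}(|N_{ij}|-\lambda_{ij})_+,\qquad \beta_i=\nu_i+\sum_{j\sim i}\min(1,\lambda_{ij}).$$

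*There are $\varepsilon_0,C>0$, depending only on $M$, such that $\max_i\nu_i\le\varepsilon_0$ implies, for all nodes $o,j$,*

$$r_o\le C\sum_ie^{-2\alpha d(o,i)}\beta_i^2,\qquad\Delta_{oj}^2\le Cr_o .$$

*Proof.* Take $\phi_i=d(o,i)$ and $W=F^2=\operatorname{diag}(w_i)$. The symmetric part of $W\Sigma_0=F(F\Sigma_0F^{-1})F$ is at least $W/(2M)$. Since $\Sigma_0-\hat\Sigma=\hat\Sigma\Delta\Sigma_0$ and $R\succeq0$,

$$\frac1{2M}\sum_iw_ir_i\le\operatorname{tr}(WR\Sigma_0)=-\sum_{i,j}w_i\Delta_{ij}(N_{ij}+Z_{ij}).$$

We bound the terms on the right using (S2).

- On the diagonal, $Z_{ii}=0$.
- On a null pair, $-\Delta_{ij}(N_{ij}+Z_{ij})\le(|N_{ij}|-\lambda_{ij})_+|\Delta_{ij}|$.
- On an edge of weight below $\varepsilon_0$, $-\Delta_{ij}Z_{ij}\le\lambda_{ij}|\Delta_{ij}|$.
- On any other edge, $\hat\omega_{ij}Z_{ij}\ge0$ gives $-\Delta_{ij}Z_{ij}\le\omega_{0,ij}Z_{ij}\le4M^2$.

Let $k_i$ count the edges of the last kind at $i$. Let $\beta_i'$ be $\nu_i$ plus the weights of the other edges at $i$. For $\varepsilon_0\le1$ we have $\beta_i'\le\min(\beta_i,C\varepsilon_0)$. With $r_*=\max_ir_i$, (S3) gives

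$$\frac1{2M}\sum_iw_ir_i\le\sum_iw_i\Big[4M^2k_i+\beta_i'\sqrt{r_i(2M+r_*)}\Big].$$

By the arithmetic–geometric mean inequality,

$$r_o\le\sum_iw_ir_i\le C\sum_iw_i\big[k_i+\beta_i'^2(1+r_*)\big],$$

where $C$ does not depend on $\varepsilon_0$. Choosing $o$ with $r_o=r_*$ yields $r_*\le C(1+\varepsilon_0^2r_*)$. So $r_*\le C$ if $\varepsilon_0$ is small. The first claim now follows from $k_i\le\beta_i^2/\varepsilon_0^2$, and the second from (S3). ∎

Put $L=\log^2n$. A matrix has *range* $\rho$ if its entries vanish whenever $d(i,j)>\rho$.

**Lemma 7.** *Suppose $\hat\Omega$ has range $\rho$, and $\sum_{i\in A}r_i\le C_1$ for every ball $A$ of radius $\rho L$. Then the spectrum of $\hat\Omega$ lies in $[c,C]$, where $c,C>0$ depend only on $M$ and $C_1$. In particular, $\sum_j\Delta_{oj}^2\le Cr_o$.*

*Proof.* Let $v$ be a unit vector supported on such a ball, and put $x=v^T\hat\Omega v$. By (S3), $(x-v^T\Omega_0v)^2\le C_1x$. Hence $x\in[c_2,C_2]$ for positive constants $c_2,C_2$.

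Put $P=\frac12(c_2+C_2)I-\hat\Omega$ and $p=\lfloor L\rfloor$. The vector $P^pe_i$ depends only on the principal submatrix of $P$ on the ball of radius $\rho L$ about $i$. That submatrix has norm at most $(C_2-c_2)/2$. Therefore

$$\|P\|^{2p}\le\sum_i\|P^pe_i\|^2\le q\Big(\frac{C_2-c_2}2\Big)^{2p}.$$

Since $q^{1/(2p)}\to1$, the spectral bound follows. Finally, $\Delta^2\preceq\|\hat\Omega\|R$. ∎

## S.IV. The Support after One Step

From now on, assume the hypotheses of Theorem 4. By (2), the first weights satisfy

$$4\eta\le\lambda\le\lambda_{ij}\le4\lambda/|U_{ij}|.$$

Call an edge *heavy* if $|U_{ij}|\le\lambda^{1/4}$. Call a start *regular* if every ball of radius $\log^5n$ meets at most $m$ heavy edges. Here $m$ is a constant chosen in Section S.V, and other constants may depend on it. A union bound gives

$$P(\text{irregular})\le q\,n^{-\gamma(m+1)/5}.\tag{S8}$$

**Lemma 8.** *For each regular start there is a graph $\bar E$, **depending only on the start**, with the following properties. It contains all edges, and it joins only nodes at distance at most $CL$. On $\mathcal A$ it contains the off-diagonal support of $\Omega^{(1)}$. Its degrees $D_a$ satisfy $\mathbb E[D_a^2;\text{regular}]\le C$.*

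*Proof.*

*Step 1: clusters.* Let $\mathcal K$ be the set of nodes within distance $L$ of a heavy edge. Link two nodes of $\mathcal K$ if their distance is at most $L$, and call the resulting connected classes *clusters*.

The heavy edges in a cluster are chained at distances at most $3L$. Any $m+1$ edges chained in this way would lie in a ball of radius $O(L)$, contradicting regularity. So each cluster has diameter at most $CL$.

Let $d'$ be the shortest-path pseudometric obtained from $d$ by making moves within a cluster free. Distinct clusters are at $d'$-distance greater than $L$. A path of $d'$-length at most $L$ therefore meets at most one cluster. Hence $d'(i,j)\le L$ implies $d(i,j)\le CL$.

*Step 2: a restricted solution.* Let $\hat\Omega$ solve the first step with the weights of all pairs satisfying $d'>L$ replaced by $\infty$. It has range $CL$.

In Lemma 6 we have $\nu_i\le C\eta$. Also $\beta_i\le C\lambda^{3/4}$ unless $i$ lies on a heavy edge, in which case $\beta_i\le C$. Since $e^{-\alpha L}$ is smaller than any power of $1/n$, it follows that $r_i\le C\lambda^{3/2}$ outside $\mathcal K$. By regularity, $\sum_{i\in A}r_i\le C$ on every ball of radius $CL^2$. Lemma 7 therefore applies.

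Write $\Delta=\Delta'+\Gamma$, where $\Delta'$ keeps the entries whose two indices lie in the same cluster. Then $|\Delta'_{ij}|\le C$. Every nonzero entry of $\Gamma$ has an index outside $\mathcal K$, so it is $O(\lambda^{3/4})$. Hence $\|\Gamma\|\le\lambda^{3/4}\,\mathrm{polylog}$.

The matrix $\Psi=\Omega_0+\Delta'=\hat\Omega-\Gamma$ thus has spectrum in $[c,C]$. Put

$$V=\Sigma_0\Delta'\Psi^{-1},\qquad X=\Psi^{-1}\Gamma\Psi^{-1}.$$

The resolvent identity gives

$$Z=-V-X-N+\Psi^{-1}\Gamma\hat\Sigma\Gamma\Psi^{-1}.$$

The last term has norm at most $\lambda^{3/2}\,\mathrm{polylog}=o(\lambda)$. Therefore

$$|Z_{ij}+(V+X)_{ij}|\le\lambda/2\quad\text{for all }i,j.\tag{S9}$$

*Step 3: decay in both indices.* For a node $a$, let $F_a=\operatorname{diag}(e^{-\alpha'd'(a,i)})$. For nodes $a,b$, define $\|H\|_{ab}=\|F_aHF_b\|_2$, with inner product $\langle\cdot,\cdot\rangle_{ab}$.

The matrix $F_a$ is constant on clusters, so it commutes with $\Delta'$. By (S7), conjugation by $F_a^{\pm1}$ changes $\Psi$ by $O(\alpha')$ in norm. For small $\alpha'$ the same holds for $\Psi^{-1}$ and $\Sigma_0$. Now

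$$F_aXF_b=(F_a\Psi^{-1}F_a^{-1})(F_a\Gamma F_b)(F_b^{-1}\Psi^{-1}F_b),$$

and $V$ factors in the same way. The map $H\mapsto\Psi^{-1}H\Psi^{-1}$ is bounded and uniformly positive definite. So, for a small fixed $\alpha'$,

$$\langle\Gamma,X\rangle_{ab}\ge c\|\Gamma\|_{ab}^2,\qquad\|X\|_{ab}\le C\|\Gamma\|_{ab},\qquad\|V\|_{ab}\le C\|\Delta'\|_{ab}.$$

Define a symmetric matrix $\xi$, depending only on the start, as follows. If $i$ and $j$ lie in the same cluster, put $\xi_{ij}=1/\lambda$. For the remaining entries, put $\xi_{ii}=1$ on the diagonal, $\xi_{ij}=1/|U_{ij}|$ on edges, and $\xi_{ij}=0$ on null pairs. Then $|\Delta'_{ij}|\le C\lambda\xi_{ij}$.

Consider an entry with $\Gamma_{ij}\ne0$. If the pair is null, then $\Gamma_{ij}=\hat\omega_{ij}$, and (S2) and (S9) give $\Gamma_{ij}(V+X)_{ij}\le0$. Otherwise they give $|(V+X)_{ij}|\le5\lambda\xi_{ij}$. Hence

$$c\|\Gamma\|_{ab}^2\le\langle\Gamma,V+X\rangle_{ab}-\langle\Gamma,V\rangle_{ab}\le C\lambda\|\Gamma\|_{ab}\|\xi\|_{ab}.$$

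It follows that $|(V+X)_{ab}|\le\|V+X\|_{ab}\le C_3\lambda\|\xi\|_{ab}$.

Let $\bar E$ consist of the edges and the pairs $ab$ with $C_3\|\xi\|_{ab}\ge1/2$. Off $\bar E$, (S9) gives $|Z_{ab}|<\lambda$, and hence $\hat\omega_{ab}=0$.

The entries of $\xi$ are at most $1/\lambda$ and vanish when $d'(i,j)>1$. So $d'(a,b)>L$ implies

$$\|\xi\|_{ab}\le q\lambda^{-1}e^{-\alpha'(L-1)}=o(1).$$

Every pair whose weight was replaced therefore lies outside $\bar E$, and it satisfies (S2) with its original weight. Thus $\hat\Omega=\Omega^{(1)}$.

*Step 4: degrees.* We always have $D_a\le\mathrm{polylog}$. A heavy edge lies within $2L$ of $a$ with probability at most $\lambda^{1/4}\,\mathrm{polylog}$. That event contributes $o(1)$ to $\mathbb E[D_a^2;\text{regular}]$.

Otherwise, every $i$ with $d'(a,i)\le L$ lies outside $\mathcal K$ and has $d'(a,i)=d(a,i)$. On the support of $\xi$,

$$2\big[d'(a,i)+d'(b,j)\big]\ge d'(a,b)-1+d'(a,i).$$

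So for $ab\in\bar E$,

$$\|\xi\|_{ab}^2\le Ce^{-\alpha'd(a,b)}(1+H_a),\qquad H_a=\sum_i\sum_{j\sim i}U_{ij}^{-2}e^{-\alpha'd(a,i)}.$$

The neighbours of $a$ in $\bar E$ thus lie within distance $C\log(2+H_a)$, and $D_a\le C\log^M(2+H_a)$. Finally, $\mathbb EH_a^{1/4}\le C$, by subadditivity of $x^{1/4}$ and $\mathbb E|U_{ij}|^{-1/2}<\infty$. ∎

## S.V. Proof of Theorem 4 and Corollary 5

The lower bounds follow from Theorem 2, since $q\lambda^2\gg1/n$.

**Spread of errors.** Take a regular start. Zeros are permanent, so every iterate $\Omega^{(t)}$ with $t\ge1$ is supported on $\bar E$ and the diagonal. At every step, Lemma 6 therefore applies with

$$\nu_i\le\bar\nu_i:=|N_{ii}|+\sum_{j:\,ij\in\bar E}|N_{ij}|\le\eta\,\mathrm{polylog}.$$

The graph $\bar E$ is independent of $N$, and $\mathbb EN_{ij}^2\le2M^2/n$. So Lemma 8 gives $\mathbb E[\bar\nu_i^2;\text{regular}]\le C/n$.

Let $\mathcal D_t$ be the set of endpoints of edges whose weight in the computation of $\Omega^{(t)}$ exceeds $\varepsilon_1$. Choose $\varepsilon_1$ small and $\ell$ large, depending only on $M$. Lemma 6 then gives $|\Delta_{oj}|\le1/(2M)$ at step $t$ whenever $d(o,\mathcal D_t)>\ell$.

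By (A1) and (2), every edge at such a node $o$ has weight at most $8M/n$ in the next step. Hence each edge of weight above $8M/n$ at step $t+1$ has both endpoints within $\ell$ of $\mathcal D_t$.

Call an edge a *seed* if $|U_{ij}|\le4\lambda/\varepsilon_1$. Seeds are heavy, and $\mathcal D_1$ consists of endpoints of seeds. Let $\chi_i$ indicate that the component of $i$ contains a seed within distance $T\ell$ of $i$. Then $\mathbb E\chi_i\le C\lambda$. By induction, at every step $2\le t\le T$,

$$\beta_i\le C(\chi_i+1/n)+\bar\nu_i.$$

By regularity, a ball of radius $CL^2$ contains boundedly many nodes with $\chi_i=1$. Lemma 6 thus verifies the hypothesis of Lemma 7. Taking square roots, we obtain

$$\Big(\sum_j\Delta_{oj}^2\Big)^{1/2}\le C\sum_ie^{-\alpha d(o,i)}(\chi_i+\bar\nu_i+1/n).\tag{S10}$$

**Irregular starts.** By (S2), $\operatorname{tr}(S\hat\Omega)+\sum_{i\ne j}\lambda_{ij}|\hat\omega_{ij}|=q$. With (2), this gives

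$$|\omega_{ij}^{(t+1)}|\le qn\max(\tau,|\omega_{ij}^{(t)}|),\qquad i\ne j.$$

The same identity gives $\sum_iS_{ii}\hat\omega_{ii}\le q+2M\sum_{i\ne j}|\hat\omega_{ij}|$. So for any start, $\|\Delta\|_2\le n^{C_T}$ up to step $T$, where $C_T$ does not depend on $m$. Choose $m$ so that the bound (S8) is at most $n^{-2C_T-1}$.

Combining the two cases, the error of a run satisfies

$$\Big(\sum_j\Delta_{oj}^2\Big)^{1/2}\le A_o+\zeta_o,\qquad A_o=C\sum_ie^{-\alpha d(o,i)}\chi_i,\qquad\mathbb E\zeta_o^2\le C/n.\tag{S11}$$

The variable $A_o$ is bounded and depends only on the start. For every $p>0$,

$$\mathbb EA_o^p\le C_p\lambda.\tag{S12}$$

This follows from subadditivity when $p\le1$, and from boundedness when $p>1$.

**(a)** The error in row $o$ of the mean is at most $B^{-1}\sum_b(A_o^{(b)}+\zeta_o^{(b)})$. The $A_o^{(b)}$ are independent, so its second moment is at most

$$2(\mathbb EA_o)^2+\frac2B\,\mathbb EA_o^2+2\,\mathbb E\zeta_o^2\le C\Big(\lambda^2+\frac\lambda B+\frac1n\Big).$$

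Sum over $o$ and use $1/n\le\lambda^2$.

**(b)** Fix $o$. Let $\mathcal I$ be the $k$ runs with the smallest values of $A_o^{(b)}$, and let $A_*$ be the median of all $2k-1$ values.

For each $j$, at least $k$ runs have $|\Delta_{oj}^{(b)}|$ no smaller than the error of the entrywise median. One of these runs belongs to $\mathcal I$. The squared error in row $o$ of the median is therefore at most

$$\sum_{b\in\mathcal I}\sum_j(\Delta_{oj}^{(b)})^2\le2kA_*^2+2\sum_b(\zeta_o^{(b)})^2.$$

Since $A_*$ is at most the geometric mean of the $k$ largest values,

$$A_*^2\le\sum_{|\mathcal J|=k}\ \prod_{b\in\mathcal J}(A_o^{(b)})^{2/k}.$$

Independence and (S12) give $\mathbb EA_*^2\le C_k\lambda^k$. Summing over $o$ proves (b).

**(c)** There are no heavy edges and no seeds. The start is regular with $m=0$, and $\chi_i\equiv0$. So (S11) holds with $A_o=0$ at every step $t\ge2$, with constants independent of $t$.

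**Bounded components.** If each component has at most $m_0$ nodes, every start is regular with $m=m_0^2$. We may then let $\chi_i$ indicate that the component of $i$ contains a seed. No constant depends on $T$, and (S11) holds simultaneously for all $t\ge2$. It therefore also holds in the limit. This completes the proof of Theorem 4.

For Corollary 5, substitute $\lambda=2\sqrt q/n\asymp n^{\beta/2-1}$, decreasing $\gamma$ if necessary. Then $\lambda^k=O(1/n)$ if and only if $k(1-\beta/2)\ge1$. ∎
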